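\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathsf{D}}
\newcommand{\DFA}{\mathsf{D}_{\mathrm{FA}}}
\newcommand{\DML}{\mathsf{D}_{\mathrm{ML}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\title{The Number of Readings Needed to Beat the First Arrival\\ over Diffusive Molecular Timing Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bit is sent over a molecular timing channel by releasing $M$ particles at time $0$ or at time $\Delta$. We ask how many measurements must be added to the first arrival (FA) to raise the diversity gain above that of the FA detector, $\DFA$. A measurement, or \emph{reading}, is an order statistic of the arrival times or the number of arrivals by a given time, and readings may be chosen adaptively. We treat noise densities that start like $e^{-T/z}$, as in diffusion, and have an exponential or a power-law tail. For these densities there is a finite threshold $n^*$ such that the best diversity gain with fewer than $n^*$ readings is \emph{exactly} $\DFA$. For inverse Gaussian noise whose shape parameter is at least twice its mean, $n^*=1+\lfloor \DFA/(T\,\DFA')\rfloor$ for every $\Delta$, where $\DFA'$ is the derivative in $\Delta$. As $\Delta\to\infty$, we show that $n^*\sim\Delta/T$ for every exponential tail, and $n^*\sim 6(1-\log 2)\Delta/T$ for L\'evy noise. In the same limit, $n\sim cn^*$ readings with fixed $c>1$ raise the gain by $(1-1/c+o(1))^n$. Finally, for large $M$, a receiver that is $j$ readings short of the threshold removes at most a fraction $O((\log j)/j)$ of the error probability of the FA detector.
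\end{abstract}

\section{Introduction}

In a molecular timing channel the message determines when particles are released, and the receiver sees when they arrive. The travel time of a particle acts as additive noise. This noise is L\'evy distributed for free diffusion, and inverse Gaussian (IG) for diffusion with a drift \cite{sri12,murinOpt}. Releasing $M$ particles together makes the probability of error exponentially small in $M$. Murin, Chowdhury, Farsad and Goldsmith \cite{murinDiv} call the exponent the \emph{system diversity gain}.

Two of the detectors compared in \cite{murinDiv} lie at opposite extremes. The maximum-likelihood (ML) detector records all $M$ arrival times, and the first-arrival (FA) detector records one. For the L\'evy and IG parameters tabulated there, the FA gain is slightly below the ML gain. The L\'evy case is studied further in \cite{murinOpt}, and \cite{murinOrd} adds a detector based on the last arrival. Both \cite{murinDiv} and \cite[Remark 6]{murinOrd} mention detectors that use the first few arrivals, without analyzing them. Since the FA detector is not optimal, one might expect a second, well-chosen measurement to recover part of the loss, a third to recover more, and so on. This leads to our question: \emph{how many additional measurements does it take to obtain any increase in the diversity gain?}

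We allow the receiver $n$ \emph{readings} in addition to the FA. A reading is an order statistic of any rank, or a cumulative particle count at any time. Readings may be chosen adaptively, and $n$ is held fixed as $M\to\infty$. We assume binary signaling and a noise density with $\log f(z)\sim -T/z$ near zero and with an exponential or power-law tail (Definition~\ref{def:diff}). Under these assumptions we prove the following.
\begin{itemize}
\item The best gain equals the FA gain until $n$ reaches a finite threshold $n^*$, which we characterize. The threshold does not depend on whether the readings are adaptive, or on which kind is used (Theorem~\ref{thm:crit}).
\item Far below the threshold, the readings have little effect even on the probability of error itself, when $M$ is large (Theorem~\ref{thm:cliff}).
\item As the spacing $\Delta$ between the release times grows, $n^*$ grows linearly with an explicit slope. We also find the exponential order of the improvement obtained from $cn^*$ readings, $c>1$ (Theorem~\ref{thm:large}).
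\item For IG noise whose shape parameter is at least twice its mean, $n^*$ has a closed form for every $\Delta$ (Theorem~\ref{thm:IG}).
\end{itemize}

The threshold has a simple explanation. The decision is in doubt only if nothing arrives by time $\Delta$. This silence is evidence for the later release, worth $\DFA$ nats per particle. Suppose that the release was nevertheless at time $0$. A count at time $\Delta+\epsilon$ then finds a fraction of about $h(\Delta)\epsilon$ of the particles, where $h$ is the hazard rate of the noise. Each of them is worth about $T/\epsilon$ nats in favor of the earlier release. The product $Th(\Delta)$ does not depend on $\epsilon$, so it can be collected repeatedly on finer and finer time scales, at the cost of one reading per scale. The readings become useful once together they can outweigh the silence.

Counting at fixed times amounts to quantizing each arrival time, and testing from quantized samples is the subject of decentralized detection \cite{tsi93}. The closest results there are those of Bhatt, Nazer, Ordentlich and Polyanskiy \cite{bnop21} and of Pensia, Jog and Loh \cite{pjl}. They show that a logarithmic number of quantization levels is sufficient, and in the worst case necessary, to retain a constant fraction of a small mutual information or Hellinger divergence. The idea that one threshold captures one scale of the likelihood ratio, and the use of geometrically spaced thresholds, appear in those works. Their bounds hold up to constant factors, and so cannot decide whether a gain equals the FA gain. Our error bounds rest on the classical tools of Chernoff bounding and change of measure \cite{che52}; see \cite[Appendix]{ns09} for hypotheses with different supports.

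Section~\ref{sec:form} describes the model. Section~\ref{sec:gain} contains the general results, and Section~\ref{sec:spec} treats the IG and L\'evy densities. Section~\ref{sec:conc} concludes.

{\bf\slshape Notation:} The noise has density $f$ and distribution function $F$. We write $\bar F=1-F$, $h=f/\bar F$ for the hazard rate, and $H(z)=-\log\bar F(z)=\int_0^z h$. For a density $g$ and an interval $A$, we write $g(A)=\int_A g$. Probability and expectation given the release time $x$ are $\PP_x$ and $\E_x$. Logarithms are natural, and $a\sim b$ means $a/b\to1$.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

We use the binary channel of \cite{murinDiv}. The release time $X$ is uniform on $\{0,\Delta\}$, with $\Delta>0$, and the arrival times are
\begin{equation}
Y_m=X+Z_m,\qquad m=1,\dots,M,
\end{equation}
where the $Z_m$ are i.i.d.\ with density $f$ and independent of $X$. An \emph{$n$-reading detector} operates as follows.
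\begin{enumerate}[label=\emph{\roman*})]
\item It is given the first arrival time $\min_m Y_m$ free of charge.
\item It takes at most $n$ readings. A reading is either a \emph{count}, which returns the number of arrivals up to a chosen time, or a \emph{stamp}, which returns the arrival time of a chosen rank.
\item The kind of each reading, and its time or rank, may depend on $M$, $f$, $\Delta$ and all earlier answers. The readings need not be in chronological order.
\item It estimates $X$ from the answers.
\end{enumerate}
Randomization cannot lower the smallest probability of error, so we consider deterministic detectors. Let $P_n^{(M)}$ be the infimum of the probability of error over all $n$-reading detectors, and define
\begin{equation}
\D_n\triangleq\limsup_{M\to\infty}\frac{-\log P_n^{(M)}}{M}.
\end{equation}
All our lower bounds on $\D_n$ also hold with $\liminf$ in place of $\limsup$.

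The case $n=0$ is the FA detector, whose gain is $\DFA=H(\Delta)$ \cite[Thm.~2]{murinDiv}. Put $q\triangleq\bar F(\Delta)$. Deciding $0$ exactly when some particle arrives by time $\Delta$ gives
\begin{equation}\label{eq:trivial}
P_n^{(M)}\le P_0^{(M)}\le\tfrac12 q^M,
\end{equation}
so $\D_n\ge\DFA$ for all $n$. The quantity of interest is
\begin{equation}
n^*\triangleq\min\{n:\D_n>\DFA\}.
\end{equation}

\subsection{Diffusive Propagation Model}

\begin{definition}\label{def:diff}
A density $f$ on $(0,\infty)$ is \emph{diffusive} if it is continuous and positive, satisfies
\begin{equation}\label{eq:onset}
\lim_{z\to0}z\log f(z)=-T\quad\text{for some }T\in(0,\infty),
\end{equation}
and has one of the following tails as $z\to\infty$:
\begin{itemize}
\item[(E)] $h(z)\to\lambda\in(0,\infty)$;
\item[(P)] $z^{1+p}f(z)$ has a finite positive limit, for some $p>0$.
\end{itemize}
\end{definition}

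Throughout the paper $f$ is diffusive. In particular, $f$ and $h$ are bounded. The IG density is of type (E), and the L\'evy density with location $0$ is of type (P) with $p=1/2$. For both, $T=d^2/(4D_c)$, where $d$ is the distance to the receiver and $D_c$ is the diffusion coefficient. We put
\begin{equation}
\kappa\triangleq Th(\Delta)=T\,\frac{d\DFA}{d\Delta}.
\end{equation}

\section{System Diversity Gain with a Limited Number of Readings}\label{sec:gain}

\subsection{The Likelihood Ratio of the Readings}

From now on we measure time from $\Delta$. Let $U_m=Y_m-\Delta$, and let $\cE$ be the event that all the $U_m$ are positive. Under $\PP_\Delta$ the $U_m$ are i.i.d.\ with density $f$. Under $\PP_0$ the event $\cE$ has probability $q^M$, and given $\cE$ the $U_m$ are i.i.d.\ with density
\[
r(u)\triangleq f(\Delta+u)/q,\qquad u\ge0.
\]
Note that $r(0)=h(\Delta)$. For $u>0$ and an interval $A\subset(0,\infty)$, define
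\begin{equation}
\ell(u)\triangleq\log\frac{f(\Delta+u)}{f(u)},\qquad
w(A)\triangleq\log\frac{q\,r(A)}{f(A)},\qquad
\phi(A)\triangleq r(A)\,w(A).
\end{equation}
For $x\ge0$, let
\begin{equation}
J_n(x)\triangleq\sup\sum_A\phi(A),
\end{equation}
where the supremum is over partitions of $(x,\infty)$ into at most $n+1$ intervals. We write $J_n=J_n(0)$. Thus $J_0=\log q=-\DFA$.

We use three elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item $\inf_A\ell\le w(A)\le\sup_A\ell$.
\item By the log-sum inequality, splitting an interval does not decrease $\sum\phi$, and $\phi(A)\le\int_A r\ell$.
\item For fixed $\Delta$ and $z>0$, $|\ell|$ is bounded on $[z,\infty)$, and $|w|$ is bounded over all intervals whose right endpoint exceeds $z$.
\end{enumerate}
To verify (F3), note that $\ell$ is continuous, tends to $+\infty$ at $0$, and has a finite limit at $\infty$. By (F1), this bounds $w$ from below, and also from above when $A\subset[z/2,\infty)$. Any other interval in question contains $(z/2,z]$, so it has $w(A)\le-\log f((z/2,z])$.

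The first lemma evaluates $w$ on intervals near the origin.

\begin{lemma}\label{lem:short}
For each $\eta\in(0,1)$ there is a $z_\eta>0$, not depending on $\Delta$, such that for $0\le s<t\le z_\eta$,
\begin{equation}\label{eq:short}
\frac{(1-\eta)T}{t}+\log\min_{[\Delta,\Delta+t]}f\;\le\; w((s,t])\;\le\;\frac{(1+\eta)T}{t}.
\end{equation}
Consequently, for fixed $\Delta$ and $t\to0$, uniformly in $s\in[0,t)$,
\begin{equation}\label{eq:shortlim}
t\,w((s,t])\to T,\qquad \phi((s,t])=(\kappa+o(1))(1-s/t).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $f_{\rm av}$ be the average of $f$ over $(s,t]$, and fix $\epsilon\in(0,1)$. The last $\epsilon$-fraction of $(s,t]$ lies in $[(1-\epsilon)t,t]$. Hence, for small $t$, \eqref{eq:onset} gives
\[
\epsilon\exp\Big(-\frac{(1+\epsilon)T}{(1-\epsilon)t}\Big)\le f_{\rm av}\le\exp\Big(-\frac{(1-\epsilon)T}{t}\Big).
\]
So $-t\log f_{\rm av}\to T$, uniformly in $s$. Now $w((s,t])+\log f_{\rm av}$ is the logarithm of the average of $f$ over $(\Delta+s,\Delta+t]$. That average lies between $\min_{[\Delta,\Delta+t]}f$ and $\sup f$, which proves \eqref{eq:short}. Finally, \eqref{eq:shortlim} follows from \eqref{eq:short} and $r((s,t])=(h(\Delta)+o(1))(t-s)$.
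\end{IEEEproof}

Next, consider any $n$-reading detector on the event $\cE$. Let $t_0=\min_mU_m$. Let $t_1<\dots<t_k$, $k\le n$, be the distinct times after $t_0$ at which a count was taken or a stamp was returned, and put $t_{k+1}=\infty$. Let $N_i$ be the number of arrivals in the open interval $A_i=(t_{i-1},t_i)$, and let $\cT$ consist of $t_0$ and the stamped times. The answers almost surely determine all of these, and therefore determine
\begin{equation}\label{eq:LLR}
\Lambda\triangleq\sum_{i=1}^{k+1}N_i\,w(A_i)+\sum_{t\in\cT}\ell(t).
\end{equation}

\begin{lemma}\label{lem:LLR}
For every $\gamma\ge0$, the probability of error of the detector is at least $\frac12e^{-\gamma}\,\PP_0(\cE\cap\{\Lambda\le\gamma\})$.
\end{lemma}

\begin{IEEEproof}
Work under $\PP_\Delta$. We claim that, given the answers, the arrivals in different $A_i$ are independent, and those in $A_i$ are distributed as the ordered values of $N_i$ independent draws from $f$ conditioned on $A_i$. This holds when only $t_0$ has been revealed. Given the earlier answers, the next reading is fixed. Either its answer is already known, or it is a count or an order statistic of the sample in a single $A_i$. Conditioning an i.i.d.\ sample on a count or on an order statistic leaves independent i.i.d.\ samples on the two sides of the corresponding time. The claim follows by induction.

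On $\cE$, the likelihood ratio of $\PP_0$ to $\PP_\Delta$ for the full sample is $\prod_me^{\ell(U_m)}$. The mean of $e^{\ell}$ under $f$ conditioned on $A$ is $e^{w(A)}$. So the conditional mean of the likelihood ratio, given the answers, is $e^\Lambda$. That is, $\PP_0(\cB\cap\cE)=\E_\Delta[e^\Lambda 1_{\cB}]$ for every event $\cB$ determined by the answers.

Now let $\cB$ be the event that the detector decides $0$, and let $\cG=\cE\cap\{\Lambda\le\gamma\}$. Twice the probability of error is at least
\[
\PP_0(\cG\setminus\cB)+\PP_\Delta(\cG\cap\cB)\ge\PP_0(\cG\setminus\cB)+e^{-\gamma}\PP_0(\cG\cap\cB)\ge e^{-\gamma}\PP_0(\cG).
\]
\end{IEEEproof}

Our upper bounds on $\D_n$ come from letting the silence last slightly beyond time $\Delta$.

\begin{lemma}\label{lem:conv}
Let $\delta>0$ and $\gamma\ge0$, and suppose that $J_n(x)\le\gamma$ for all $x\in[\delta,2\delta]$. Then
\[
\D_n\le H(\Delta+\delta)+\frac{\gamma}{r((\delta,\infty))}.
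\]
\end{lemma}

\begin{IEEEproof}
Put $r_\delta=r((\delta,\infty))$. Under $\PP_0$, the event $\{t_0>\delta\}$ has probability $e^{-MH(\Delta+\delta)}$. Given this event, the $U_m$ are i.i.d.\ with density $r/r_\delta$ on $(\delta,\infty)$. By the Glivenko--Cantelli theorem, with conditional probability tending to one, $t_0\le2\delta$ and every interval $A\subset(\delta,\infty)$ contains $M(r(A)/r_\delta+o(1))$ arrivals, uniformly in $A$. By (F3), the weights in \eqref{eq:LLR} are bounded. Hence, whatever readings are taken,
\[
\Lambda\le M\big(J_n(t_0)/r_\delta+o(1)\big)\le M\big(\gamma/r_\delta+o(1)\big).
\]
The result follows from Lemma~\ref{lem:LLR}.
\end{IEEEproof}

\subsection{The Threshold}

\begin{theorem}\label{thm:crit}
Let $f$ be diffusive and $\Delta>0$.
\begin{enumerate}[label=\alph*)]
\item If $J_n\le0$, then $\D_n=\DFA$.
\item If $J_n>0$, then $\D_n>\DFA$. A gain above $\DFA$ is achieved by adding to the FA at most $n$ counts at fixed times. It is also achieved by adding at most $n$ stamps whose ranks are chosen in advance.
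\item $J_{n+1}\ge J_n+\kappa$ for all $n\ge0$.
\end{enumerate}
In particular,
\begin{equation}\label{eq:upper}
n^*=\min\{n:J_n>0\}\le1+\lfloor\DFA/\kappa\rfloor.
\end{equation}
\end{theorem}

\begin{IEEEproof}
a) We first show that
\begin{equation}\label{eq:firstcell}
\phi((x,t])\le\phi((0,t])+o(1)\quad\text{as }x\to0,\text{ uniformly in }t\in(x,\infty].
\end{equation}
Given $\epsilon>0$, \eqref{eq:shortlim} provides a $z>0$ such that $\phi((x,t])\le\kappa+\epsilon\le\phi((0,t])+2\epsilon$ whenever $x<t\le z$. For $t>z$, the numbers $r((0,t])$ and $f((0,t])$ are bounded away from zero, and removing $(0,x]$ changes each by $o(1)$. This proves \eqref{eq:firstcell}. Extending the first interval of a partition down to $0$ now shows that $\limsup_{x\to0}J_n(x)\le J_n\le0$. Lemma~\ref{lem:conv}, with $\delta\to0$ and $\gamma\to0$, gives $\D_n\le H(\Delta)$. The reverse inequality follows from \eqref{eq:trivial}.

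b) Choose a partition of $(0,\infty)$ with cuts $s_1<\dots<s_k$, $k\le n$, and with $S\triangleq\sum_A\phi(A)>0$. Take counts at the cuts. Let $N_A$ be the number of arrivals in $A$, and let $L=\sum_AN_Aw(A)$. Decide $0$ if $\cE$ fails or $L>0$. On $\cE$ the likelihood ratio of these counts is $e^L$. So for every $\tau\in[0,1]$ the probability of error is
\[
\tfrac12\E_0\big[1_{\cE}\min\{1,e^{-L}\}\big]\le\tfrac12\E_0\big[1_{\cE}\,e^{-\tau L}\big]=\tfrac12\Big(q\sum_Ar(A)e^{-\tau w(A)}\Big)^M.
\]
Therefore
\begin{equation}\label{eq:chernoff}
\D_n-\DFA\ge-\log\sum_Ar(A)e^{-\tau w(A)}.
\end{equation}
At $\tau=0$ the right side vanishes and has derivative $S>0$. It is thus positive for small $\tau$.

To use stamps instead, take the ranks $\lceil Mr((0,s_i])\rceil$, $i=1,\dots,k$. Let $\cB$ be the event that $\cE$ holds and that, for each $i$, the $i$th stamp is within $\epsilon$ of $s_i$. Decide $0$ if $\cE$ fails or $\cB$ holds. By Hoeffding's inequality, the probability of error under $\PP_0$ is $O(q^Me^{-c_\epsilon M})$ for some $c_\epsilon>0$. On $\cE$, the formula for the joint density of order statistics shows that the log-likelihood ratio of the $k$ stamps is \eqref{eq:LLR}, with $t_0$ replaced by $0$ and removed from $\cT$. By continuity, on $\cB$ this is at least $MS/2$, if $\epsilon$ is small and $M$ is large. Hence $\PP_\Delta(\cB)\le e^{-MS/2}\PP_0(\cB)\le q^Me^{-MS/2}$. Both error exponents exceed $\DFA$.

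c) Let $(0,t]$, $t\le\infty$, be the first interval of a partition, and split it at $\epsilon$. As $\epsilon\to0$, we have $\phi((\epsilon,t])\to\phi((0,t])$, and $\phi((0,\epsilon])\to\kappa$ by \eqref{eq:shortlim}. This proves c). It follows that $J_n\ge n\kappa-\DFA$, which gives \eqref{eq:upper}.
\end{IEEEproof}

\begin{remark}
Suppose that the detector is given the first $M_0=o(M)$ arrival times free of charge. Lemmas~\ref{lem:LLR} and~\ref{lem:conv} remain valid, with $t_0$ the last of these times and with all of them included in $\cT$. Indeed, in the proof of Lemma~\ref{lem:conv} we still have $t_0\le2\delta$ with probability tending to one, and the new terms of $\Lambda$ total $O(M_0)$. So $n^*$ is unchanged. In particular, the detectors based on the first $M_0$ arrivals mentioned in \cite{murinDiv,murinOrd} have gain exactly $\DFA$ when $f$ is diffusive and $M_0=o(M)$.
\end{remark}

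\subsection{The Probability of Error below the Threshold}

Two detectors with equal diversity gains may still have very different probabilities of error. The next theorem excludes this when $n$ is well below $n^*$. Its bound does not depend on $f$ or $\Delta$.

\begin{theorem}\label{thm:cliff}
Let $f$ be diffusive and $\Delta>0$. If $j\ge1$ and $0\le n\le n^*-j-2$, then
\begin{equation}
\liminf_{M\to\infty}\frac{P_n^{(M)}}{P_0^{(M)}}\ge1-\frac{3+\log(4j)}{j}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:crit}, $J_{n+1}\le J_{n^*-1}-j\kappa\le-j\kappa$. Work under $\PP_0$ conditioned on $\cE$. By \eqref{eq:trivial} and Lemma~\ref{lem:LLR} with $\gamma=0$, it suffices to show that $\Pr\{\Lambda>0\}\le(3+\log(4j))/j+o(1)$, uniformly over detectors.

Let $N(t)$ be the number of $U_m$ in $(0,t]$, let $R(t)=r((0,t])$, and let $V(t)=N(t)-MR(t)$. Fix a small $\eta>0$ and put $a=(1+\eta)h(\Delta)$. By \eqref{eq:onset} and \eqref{eq:shortlim}, there is a $z>0$ such that for $0\le s<t\le z$,
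\begin{equation}\label{eq:zchoice}
|t\,w((s,t])-T|\le\eta T,\qquad t\,\ell(t)\le(1+\eta)T,\qquad \frac{R(t)}{1-R(t)}\le at.
\end{equation}
Define the nonnegative, nondecreasing process $W(t)=\sup_{0\le s\le\min\{t,z\}}V(s)$.

With probability tending to one, $t_0\le z$. Put $t_{-1}=0$ and $A_0=(0,t_0)$, and let $t_0,\dots,t_l$ be those $t_i$ that are at most $z$. By \eqref{eq:zchoice}, the arrivals up to time $t_l$, stamped or not, contribute to $\Lambda$ at most
\[
(1+\eta)T\sum_{i=0}^l\frac{N(t_i)-N(t_{i-1})}{t_i}
=M\sum_{i=0}^l\frac{(1+\eta)T\,r(A_i)}{t_i}+(1+\eta)T\sum_{i=0}^l\frac{V(t_i)-V(t_{i-1})}{t_i}.
\]
Again by \eqref{eq:zchoice}, the $i$th term of the first sum on the right is at most $\phi(A_i)+2\eta Ta$. Summation by parts turns the second sum into
\[
\sum_{i=0}^{l-1}V(t_i)\Big(\frac1{t_i}-\frac1{t_{i+1}}\Big)+\frac{V(t_l)}{t_l}\le\int_{t_0}^\infty\frac{W(t)}{t^2}\,dt.
\]
By (F3) and the Glivenko--Cantelli theorem, the arrivals after $t_l$ contribute at most $M(\sum_{i>l}\phi(A_i)+\epsilon_M)$. Here $\epsilon_M$ does not depend on the detector and tends to zero in probability. The partition $A_0,\dots,A_{k+1}$ has at most $n+1$ cuts, so $\sum_i\phi(A_i)\le J_{n+1}\le-j\kappa$. Since $Ta=(1+\eta)\kappa$, we obtain
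\begin{equation}\label{eq:LambdaBound}
\frac{\Lambda}{M\kappa}\le-j+2(n+1)\eta(1+\eta)+\frac{\epsilon_M}{\kappa}+\frac{(1+\eta)^2}{Ma}\int_{t_0}^\infty\frac{W(t)}{t^2}\,dt.
\end{equation}
The right side does not depend on the detector.

It remains to bound the integral. Since $W(t)\le N(\min\{t,z\})$, we have $\E W(t)\le Mat$. Also, $V/(1-R)=M-(M-N)/(1-R)$ is a martingale with mean zero and variance $MR/(1-R)$. Doob's $L^2$ inequality thus gives $\E W(t)\le2\sqrt{Mat}$. With $t_*=1/(jMa)$ and the substitution $y=Mat$,
\[
\E\left[\frac1{Ma}\int_{t_*}^\infty\frac{W(t)}{t^2}\,dt\right]\le\int_{1/j}^\infty\frac{\min\{y,2\sqrt y\}}{y^2}\,dy=2+\log(4j).
\]
Moreover, $\Pr\{t_0<t_*\}\le MR(t_*)\le1/j$ for large $M$. Apply Markov's inequality in \eqref{eq:LambdaBound}, let $M\to\infty$, and then let $\eta\to0$. The limit superior of $\Pr\{\Lambda>0\}$ is at most $1/j+(2+\log(4j))/j$, as required.
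\end{IEEEproof}

\subsection{Widely Spaced Release Times}

We now fix $f$ and let $\Delta\to\infty$. The limit in $M$ that defines $\D_n$ is taken first. Define
\begin{equation}
\nu\triangleq
\begin{cases}
\Delta/T,&\text{in case (E)},\\[2pt]
(1+1/p)\,\psi_p\,\Delta/T,&\text{in case (P)},
\end{cases}
\qquad\text{where }\ \psi_p\triangleq\int_0^1\frac{1-x^p}{1-x}\,dx.
\end{equation}
The following lemma collects what we need about the tail.

\begin{lemma}\label{lem:tail}
Fix $z>0$, let $\underline f=\min_{[\Delta,\Delta+z]}f$, and set $\lambda=0$ in case (P). As $\Delta\to\infty$, the product $\kappa\nu$ stays bounded away from zero, and the following hold.
\begin{enumerate}[label=\alph*)]
\item $r(u)/h(\Delta)\to e^{-\lambda u}$ uniformly on $[0,z]$.
\item $|\log\underline f|=O(\Delta)$, and $r((0,z])\log\underline f=-(1-e^{-\lambda z}+o(1))\kappa\nu$.
\item $\sup_{u\ge z}|\ell(u)|=O(\Delta)$, and $\int_z^\infty r\ell=-(e^{-\lambda z}+o(1))\kappa\nu$.
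\item There is a partition of $(z,\infty)$ into $o(\Delta)$ intervals with $\sum_A\phi(A)=-(e^{-\lambda z}+o(1))\kappa\nu$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:tail}.
\end{IEEEproof}

\begin{theorem}\label{thm:large}
Fix a diffusive density and let $\Delta\to\infty$. Then $n^*\sim\nu$. Furthermore, if $n=n(\Delta)$ satisfies $n/\nu\to c\in(1,\infty)$, then
\begin{equation}\label{eq:law}
\D_n-\DFA=\Big(1-\frac1c+o(1)\Big)^n.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix a small $\eta>0$, and choose $z\le z_\eta$ with $e^{-\lambda z}\ge1-\eta$. By Lemma~\ref{lem:tail}a), for large $\Delta$,
\begin{equation}\label{eq:rflat}
(1-2\eta)h(\Delta)\le r(u)\le(1+\eta)h(\Delta),\qquad 0\le u\le z.
\end{equation}

\emph{Converse.} Let $0\le x<z$. Take a partition of $(x,\infty)$ with at most $n$ cuts, and add a cut at $z$. By (F2), this does not decrease $\sum\phi$. By (F2) and Lemma~\ref{lem:tail}c), the intervals beyond $z$ contribute at most $-(1-2\eta)\kappa\nu$. There are at most $n+1$ intervals $(s,t]$ in $(x,z]$. By \eqref{eq:short} and \eqref{eq:rflat}, each contributes at most $(1+\eta)^2\kappa(1-s/t)$. The ratios $s/t$ have product $x/z$. Pad them with ones to a list of length $n+1$, and apply the inequality of arithmetic and geometric means. For large $\Delta$ and all $n$, this gives
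\begin{equation}\label{eq:Jupper}
\frac{J_n(x)}{\kappa}\le(1+\eta)^2(n+1)\Big[1-(x/z)^{1/(n+1)}\Big]-(1-2\eta)\nu.
\end{equation}
With $x=0$, we find that $J_n\le0$ whenever $n+1\le(1-2\eta)(1+\eta)^{-2}\nu$. As $\eta$ is arbitrary, Theorem~\ref{thm:crit} gives $\liminf n^*/\nu\ge1$.

Now let $n/\nu\to c>1$, fix $\rho\in(1-1/c,1)$, and put $\delta=z\rho^{n+1}$. For large $\Delta$ we have $2\delta<z$, and for $x\in[\delta,2\delta]$ the bracket in \eqref{eq:Jupper} is at most $1-\rho$. Since $c(1-\rho)<1$, it follows that $J_n(x)\le0$ on $[\delta,2\delta]$, provided $\eta$ is small and $\Delta$ is large. By Lemma~\ref{lem:conv} with $\gamma=0$,
\begin{equation}\label{eq:gapupper}
\D_n-\DFA\le\int_\Delta^{\Delta+\delta}h=O(\rho^n).
\end{equation}

\emph{Achievability.} Let $n/\nu\to c>1$, and this time fix $\rho\in(0,1-1/c)$. On $(z,\infty)$ use the partition of Lemma~\ref{lem:tail}d). Place the remaining $k=n-o(\nu)$ cuts at
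\[
z\rho^{k-1},\ \dots,\ z\rho,\ z.
\]
Each of the $k$ intervals $(s,t]$ in $(0,z]$ has $1-s/t\ge1-\rho$. By \eqref{eq:short}, \eqref{eq:rflat} and Lemma~\ref{lem:tail}, the sum $S=\sum_A\phi(A)$ satisfies
\begin{align*}
S&\ge(1-\eta)(1-2\eta)\,\kappa k(1-\rho)+r((0,z])\log\underline f-(e^{-\lambda z}+o(1))\kappa\nu\\
&=\big[(1-\eta)(1-2\eta)\,c(1-\rho)-1+o(1)\big]\kappa\nu.
\end{align*}
Since $c(1-\rho)>1$, for small $\eta$ and large $\Delta$ the sum $S$ is bounded below by a positive constant. In particular $n^*\le n$. As $c>1$ is arbitrary, $n^*\sim\nu$.

Put $B=2T/(z\rho^k)$, which grows exponentially with $\Delta$. By \eqref{eq:short}, (F1) and Lemma~\ref{lem:tail}, for large $\Delta$ every interval of the partition has $w(A)\ge-O(\Delta)$ and $|w(A)|\le B$. The first of these bounds gives $\sum_Ar(A)|w(A)|\le S+O(\Delta)$. Take $\tau=1/(B\Delta^2)$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get
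\[
\sum_Ar(A)e^{-\tau w(A)}\le1-\tau S+\frac{\tau}{\Delta^2}\big(S+O(\Delta)\big)\le1-\frac{\tau S}{2}
\]
for large $\Delta$. By \eqref{eq:chernoff},
\begin{equation}\label{eq:gaplower}
\D_n-\DFA\ge\tau S/2\ge\rho^ne^{-o(n)}.
\end{equation}
Letting $\rho\to1-1/c$ in \eqref{eq:gapupper} and \eqref{eq:gaplower} proves \eqref{eq:law}.
\end{IEEEproof}

\begin{remark}
Passing the threshold does not bring the receiver close to ML performance on the scale of the gap $\DML-\DFA$. By \eqref{eq:law}, $\nu^{-1}\log(\D_n-\DFA)\to c\log(1-1/c)$, which is strictly increasing in $c$. Also $\DML\ge\D_{2n}$. So for each fixed $c>1$, the fraction of the gap recovered by $n\sim cn^*$ readings is exponentially small in $\Delta$.
\end{remark}

\section{Specific Noise Densities and Numerical Values}\label{sec:spec}

\subsection{Inverse Gaussian Noise}

Let $\mathrm{IG}(\mu,b)$ have mean $\mu$ and shape parameter $b$. Put $T=b/2$, $\lambda=b/(2\mu^2)$ and $\sigma=b/(2\mu)$, so that $\lambda T=\sigma^2$ and $\lambda\mu=T/\mu=\sigma$. The density is
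\begin{equation}\label{eq:IG}
f(z)=\sqrt{T/\pi}\;z^{-3/2}\exp\big(-T/z-\lambda z+2\sigma\big).
\end{equation}
Theorem~\ref{thm:large} gives $n^*\sim2\Delta/b=4D_c\Delta/d^2$ for every fixed $\mu$. The slope is therefore the same for every positive drift.

When the drift is not too weak, no cut can contribute more than $\kappa$, and we obtain $n^*$ exactly. In terms of the drift velocity $v$, the condition $b\ge2\mu$ used below reads $vd/D_c\ge4$.

\begin{lemma}\label{lem:split}
Let $f$ be the $\mathrm{IG}(\mu,b)$ density with $b\ge2\mu$, and suppose that $\DFA\ge\kappa$. Then for all $0\le s<t<\infty$,
\begin{equation}\label{eq:split}
\phi((s,t])+\phi((t,\infty))-\phi((s,\infty))\le\kappa.
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:split}.
\end{IEEEproof}

\begin{theorem}\label{thm:IG}
For $\mathrm{IG}(\mu,b)$ noise with $b\ge2\mu$, and for every $\Delta>0$,
\begin{equation}\label{eq:exact}
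n^*=1+\left\lfloor\frac{\DFA}{\kappa}\right\rfloor
=1+\left\lfloor\frac{2\bar F(\Delta)}{b\,f(\Delta)}\log\frac1{\bar F(\Delta)}\right\rfloor.
\end{equation}
\end{theorem}

\begin{IEEEproof}
If $\DFA<\kappa$, then $n^*=1$ by \eqref{eq:upper} and $J_0<0$. Otherwise, build any partition by inserting its cuts from left to right. Each cut splits the unbounded interval, so by Lemma~\ref{lem:split} it adds at most $\kappa$ to $\sum\phi$. Together with Theorem~\ref{thm:crit}c), this gives $J_n=n\kappa-\DFA$ for all $n$. Now apply \eqref{eq:upper}.
\end{IEEEproof}

Table~\ref{tab:IG} evaluates \eqref{eq:exact} for $\mathrm{IG}(1,2)$. At $\Delta=8$, for example, no eight readings raise the gain, whereas nine suitable readings do.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
&$\Delta=1$&$\Delta=2$&$\Delta=4$&$\Delta=8$\\
\hline\hline
$\DFA$&0.99&2.47&5.14&9.96\\ \hline
$\kappa$&1.52&1.42&1.27&1.16\\ \hline
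$n^*$&1&2&5&9\\ \hline
\end{tabular}
\caption{The exact threshold for $\mathrm{IG}(1,2)$.}\label{tab:IG}
\end{table}

The example $\mathrm{IG}(1,1)$ of \cite{murinDiv} is not covered by Theorem~\ref{thm:IG}. For it, \eqref{eq:upper} gives $n^*=1$, $n^*\le2$ and $n^*\le4$ at $\Delta=0.5$, $1$ and $1.5$, respectively.

\subsection{L\'evy Noise}

The L\'evy density with location $0$ and scale $b$ is \eqref{eq:IG} with $T=b/2$ and $\lambda=\sigma=0$. Here $p=1/2$ and $\psi_{1/2}=\int_0^1(1+\sqrt x)^{-1}dx=2-2\log2$. By Theorem~\ref{thm:large},
\begin{equation}
n^*\sim12(1-\log2)\,\Delta/b\approx3.68\,\Delta/b.
\end{equation}
The slope thus jumps from $2/b$ to about $3.68/b$ when the drift vanishes.

For L\'evy noise $\DFA/\kappa\sim(2\Delta/b)\log\Delta$, so \eqref{eq:exact} fails for large $\Delta$ when there is no drift. For $b=1$, as in \cite{murinDiv}, the bound \eqref{eq:upper} gives $n^*=1$, $n^*\le3$ and $n^*\le5$ at $\Delta=0.5$, $1$ and $1.5$, respectively.

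\section{Conclusion}\label{sec:conc}

For binary signaling with diffusive noise, the FA detector has the largest diversity gain among all receivers that add fewer than $n^*$ counts or order statistics to it, even if these are chosen adaptively. The threshold $n^*$ grows linearly with the spacing of the release times. At large spacings, a fixed multiple of $n^*$ readings raises the gain by an exponentially small amount, whose exponent we determined. For IG noise with $b\ge2\mu$, the threshold follows from $T$, the FA gain and its derivative. For IG noise with a weaker drift, and for L\'evy noise, we have given the characterization \eqref{eq:upper} and the asymptotic slope, but not a closed form valid for every $\Delta$.

\appendices

\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}

\emph{Case (E).} Here $\kappa\nu\sim\lambda\Delta$. Part a) follows from
\[
r(u)=h(\Delta+u)\exp\Big(-\int_\Delta^{\Delta+u}h\Big),
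\]
and it implies $r((0,z])\to1-e^{-\lambda z}$. Since $\log f=\log h-H$, we have $\log\underline f\sim-\lambda\Delta$, which gives b). On $[z,\infty)$, the function $h$ is bounded, is bounded away from zero, and tends to $\lambda$. Hence, uniformly in $u\ge z$,
\[
\ell(u)=\log\frac{h(\Delta+u)}{h(u)}-\int_u^{u+\Delta}h=-(1+o(1))\lambda\Delta.
\]
This gives c). By (F1), it also gives d) with the single interval $(z,\infty)$.

\emph{Case (P).} Here $h(\Delta)\sim p/\Delta$, so $\kappa\nu\to(1+p)\psi_p$. Uniformly in $u\ge0$,
\[
r(u)=(1+o(1))\,p\,\Delta^p(\Delta+u)^{-1-p}.
\]
This gives a). Part b) holds because $r((0,z])=O(1/\Delta)$ and $|\log\underline f|=O(\log\Delta)$. On $[z,\infty)$, the function $u^{1+p}f(u)$ is bounded, is bounded away from zero, and converges. Hence
\begin{equation}\label{eq:ellP}
\ell(u)=-(1+p)\log(1+\Delta/u)+\epsilon_\Delta(u),
\end{equation}
where $\epsilon_\Delta$ is uniformly $O(1)$ on $[z,\infty)$ and uniformly $o(1)$ on $[\sqrt\Delta,\infty)$. In particular, $|\ell|=O(\log\Delta)$ on $[z,\infty)$. Also $r((z,\sqrt\Delta])=O(\Delta^{-1/2})$, so $\int_z^\infty r\epsilon_\Delta\to0$. The substitution $x=\Delta/(\Delta+u)$ and an integration by parts give
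\[
\int_z^\infty r\ell\to-(1+p)\int_0^1px^{p-1}\log\frac1{1-x}\,dx=-(1+p)\psi_p,
\]
which proves c).

For d), use the intervals $(z,\sqrt\Delta]$ and $(\Delta^2,\infty)$, and divide $(\sqrt\Delta,\Delta^2]$ into $\lceil\sqrt\Delta\rceil$ intervals with a common endpoint ratio. This ratio tends to one. On $(z,\sqrt\Delta]$, both $\phi$ and $\int r\ell$ are $O(\Delta^{-1/2}\log\Delta)$. On each of the other intervals, \eqref{eq:ellP} shows that the oscillation of $\ell$ is uniformly $o(1)$. By (F1), $\sum_A\phi(A)=\int_z^\infty r\ell+o(1)$, and d) follows from c). \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:split}}\label{app:split}

\emph{The hazard rate.} The IG hazard rate is known to rise and then fall \cite{cf77}. We include the short argument, which follows the method of \cite{gla80}, because we also need explicit bounds. Let
\[
g(z)\triangleq-(\log f)'(z)=\lambda+\frac3{2z}-\frac T{z^2},
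\qquad\text{so that}\qquad
\frac1{h(z)}=\int_0^\infty\exp\Big(-\int_z^{z+u}g\Big)\,du.
\]
We have $g'>0$ on $(0,4T/3)$ and $g'<0$ on $(4T/3,\infty)$. The maximum of $g$ is $\lambda+9/(16T)$, which is at most $\frac{25}{16}\lambda$ because $\lambda T=\sigma^2\ge1$. Moreover, $g\ge\lambda$ on $[2T/3,\infty)$, and $g(z)\to\lambda$ as $z\to\infty$. The integral formula therefore gives
\begin{equation}\label{eq:hbounds}
h\le\tfrac{25}{16}\lambda\ \text{ on }(0,\infty),\qquad h\ge\lambda\ \text{ on }[2T/3,\infty),\qquad \lim_{z\to\infty}h(z)=\lambda.
\end{equation}
It also gives $h<g$ on $[4T/3,\infty)$. Near zero, $g<0<h$. Since $h'=h(h-g)$, at any zero of $h-g$ we have $(h-g)'=-g'<0$. So there is exactly one such zero $z^*$, and $h$ increases before $z^*$ and decreases after it.

If $\Delta<\min\{z^*,2T/3\}$, then $\DFA=\int_0^\Delta h\le\Delta h(\Delta)<\kappa$, contrary to the hypothesis. Hence $\Delta\ge z^*$ or $\Delta\ge2T/3$. In both cases,
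\begin{equation}\label{eq:past}
h\ge\lambda\ \text{ and }\ f\text{ is decreasing on }[\Delta,\infty).
\end{equation}

\emph{Reduction to a binary divergence.} Put $y=t-s$ and
\[
v_0=\int_{\Delta+s}^{\Delta+t}h,\qquad v_1=\int_s^th,\qquad \alpha=1-e^{-v_0},\qquad \beta=1-e^{-v_1}.
\]
Then $\alpha$ and $\beta$ are the conditional probabilities of $(s,t]$ given $(s,\infty)$, under $r$ and $f$ respectively. The left side of \eqref{eq:split} equals
\[
G\triangleq r((s,\infty))\left[\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}\right].
\]
By \eqref{eq:hbounds} and \eqref{eq:past},
\[
\lambda y\le v_0\le\tfrac{25}{16}\lambda y,\qquad v_1\le\tfrac{25}{16}\lambda y,\qquad \kappa\ge\lambda T\ge1.
\]
We also need a lower bound on $v_1$. For fixed $y$, its derivative in $s$ is $h(s+y)-h(s)$. This is positive when $s+y\le z^*$, negative when $s\ge z^*$, and decreasing in between. So $v_1$ is at least the smaller of its values at $s=0$ and at $s\to\infty$:
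\begin{equation}\label{eq:window}
v_1\ge\min\{H(y),\lambda y\}.
\end{equation}

\emph{The case $v_1\ge v_0$.} The first term in $G$ is not positive, so
\[
G\le e^{-v_0}(v_1-v_0)\le\tfrac9{16}v_0e^{-v_0}<1\le\kappa.
\]

\emph{The case $v_1<v_0$.} The second term in $G$ is negative, so
\begin{equation}\label{eq:Gbound}
G\le r((s,t])\log(\alpha/\beta).
\end{equation}
If $v_1\ge\lambda y$, the concavity of $1-e^{-v}$ gives $\alpha/\beta\le v_0/v_1\le25/16$, and so $G<1\le\kappa$. We may therefore assume that $v_1<\lambda y$. Then \eqref{eq:window} gives $\beta\ge F(y)$.

Suppose first that $y\ge\mu$. The IG distribution function satisfies $F(\mu)=\frac12+\frac12e^{4\sigma}\erfc(2\sqrt\sigma)>\frac12$. So $\beta>1/2$, and $G\le\log2<\kappa$.

Finally, suppose that $y<\mu$, and put $x=T/y>\sigma\ge1$. The inequality
\[
\erfc(\xi)>\frac{2e^{-\xi^2}}{\sqrt\pi\,\big(\xi+\sqrt{\xi^2+2}\big)},\qquad \xi\ge0,
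\]
from \cite[7.1.13]{as64} implies $\erfc(\sqrt x)\ge0.41\,e^{-x}/\sqrt x$ for $x\ge1$. On $(0,y)$, the factor $e^{2\sigma-\lambda z}$ in \eqref{eq:IG} is at least $e^\sigma$, and $e^\sigma\ge e\sigma$. Hence
\[
\beta\ge F(y)\ge e\sigma\erfc(\sqrt x)\ge\frac{\sigma e^{-x}}{\sqrt x}.
\]
On the other hand, the Cauchy--Schwarz inequality and $\lambda y=\sigma^2/x$ give
\[
\alpha=\int_0^{v_0}e^{-v}\,dv\le\sqrt{\frac{v_0}2}\le\sqrt{\frac{25\sigma^2}{32x}}\le\frac\sigma{\sqrt x}.
\]
Thus $\log(\alpha/\beta)\le x=T/y$. By \eqref{eq:past}, $r((s,t])\le y\,h(\Delta)$. Substituting both bounds in \eqref{eq:Gbound} yields $G\le Th(\Delta)=\kappa$. \hfill$\blacksquare$

\begin{thebibliography}{12}

\bibitem{sri12} K.~V. Srinivas, A.~W. Eckford, and R.~S. Adve, ``Molecular communication in fluid media: The additive inverse Gaussian noise channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012.

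\bibitem{murinOpt} Y.~Murin, N.~Farsad, M.~Chowdhury, and A.~Goldsmith, ``Optimal detection for diffusion-based molecular timing channels,'' arXiv:1709.02977, 2017.

\bibitem{murinDiv} Y.~Murin, M.~Chowdhury, N.~Farsad, and A.~Goldsmith, ``Diversity gain of one-shot communication over molecular timing channels,'' in \emph{Proc. IEEE GLOBECOM}, 2017, arXiv:1709.07976.

\bibitem{murinOrd} Y.~Murin, N.~Farsad, M.~Chowdhury, and A.~Goldsmith, ``Exploiting diversity in molecular timing channels via order statistics,'' arXiv:1801.05567, 2018.

\bibitem{tsi93} J.~N. Tsitsiklis, ``Decentralized detection,'' in \emph{Advances in Statistical Signal Processing}, vol.~2. JAI Press, 1993.

\bibitem{bnop21} A.~Bhatt, B.~Nazer, O.~Ordentlich, and Y.~Polyanskiy, ``Information-distilling quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~4, 2021.

\bibitem{pjl} A.~Pensia, V.~Jog, and P.-L. Loh, ``Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities,'' arXiv:2206.02765, 2022.

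\bibitem{che52} H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, 1952.

\bibitem{ns09} M.~Nussbaum and A.~Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.}, vol.~37, 2009, arXiv:quant-ph/0607216.

\bibitem{cf77} R.~S. Chhikara and J.~L. Folks, ``The inverse Gaussian distribution as a lifetime model,'' \emph{Technometrics}, vol.~19, 1977.

\bibitem{gla80} R.~E. Glaser, ``Bathtub and related failure rate characterizations,'' \emph{J. Amer. Statist. Assoc.}, vol.~75, 1980.

\bibitem{as64} M.~Abramowitz and I.~A. Stegun, \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.

\end{thebibliography}

\end{document}
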